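# A Triple Logarithm Law for Particle Systems of Linear Mean-Field Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear mean-field stochastic differential equation with constant coefficients is realized by $N$ particles coupled through their empirical mean. Let $\Lambda(p)$ be the $p$-th moment Lyapunov exponent of one uncoupled particle. Assume a Hörmander condition, an observability condition, and that $\Lambda(1)$ exceeds both the almost sure growth rate of an uncoupled particle and the growth rate of the mean. Then, in every dimension, the almost sure growth rate of the particle system is
$$\Lambda(1)+\big[\Lambda'(1)-\Lambda(1)\big]\frac{\log\log\log N+O(1)}{\log N}.$$
In a scalar example this correction decides stability: an optimal mean-field linear-quadratic feedback sends the mean-field state to zero almost surely, but makes every sufficiently large population diverge exponentially.

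## 1. Introduction.

Let $W,W_1,W_2,\dots$ be independent one-dimensional Brownian motions, with augmented filtration $\{\mathcal F_t\}_{t\ge0}$. Given $A,\widehat A,A_1,\widehat A_1\in\mathbb R^{n\times n}$, we start from the mean-field stochastic differential equation (MF-SDE, for short)
$$dX=\big(AX+\widehat A\,\mathbb E[X]\big)dt+\big(A_1X+\widehat A_1\mathbb E[X]\big)dW.\tag{1.1}$$
Yong [15] solved the linear-quadratic (LQ, for short) problem for MF-SDEs by a feedback involving $X$ and $\mathbb E[X]$. When the coefficients and gains are constant, his closed-loop system has the form (1.1). Suppose a population of $N$ members uses such a feedback, with its own average in place of the expectation. It then follows
$$dX_i=(AX_i+\widehat AM)dt+(A_1X_i+\widehat A_1M)dW_i,\qquad M=\frac1N\sum_{j=1}^NX_j.\tag{1.2}$$
We write $\mathbf X(t)=(X_1(t),\dots,X_N(t))=\Psi(t)\mathbf x$. By the Furstenberg–Kesten theorem, $\lambda_N=\lim_{t\to\infty}t^{-1}\log\|\Psi(t)\|$ exists almost surely and is deterministic. Our question is the following.

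**Problem (GR).** How does the growth rate $\lambda_N$ depend on the size $N$ of a large population?

Mean-square stability of (1.1) was studied by Huang–Li–Yong [11]. For Lyapunov exponents defined after the limit $N\to\infty$ has been taken, see Cheng–Liu–Zhang [7] and Ahmad–Tanzi [1]. The case $n=1$, $\widehat A>0$, $\widehat A_1=0$ of (1.2) is the wealth model of Bouchaud–Mézard [5]. Its behavior at finite $N$ was examined by Medo [13] and Bernard–Bouchaud–Le Doussal [4]. That model preserves positivity, whereas (1.2) in general does not.

The closest earlier work is that of Takeuchi–Chaté–Ginelli–Politi–Torcini [14], which follows Daido's discovery [8] of the coupling sensitivity of chaos. They considered globally coupled random multipliers in discrete time, including multipliers of random sign. From a heuristic Fokker–Planck argument and simulations, they obtained
$$\lambda_N=\lambda_0+\frac{\mathsf D}2\Big(1+\frac{\rm const}{\log N}\Big)+O\Big(\frac1{\log^2N}\Big).\tag{1.3}$$
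Here $\lambda_0$ and $\mathsf D$ are the drift and the variance rate of the logarithm of one unit.

Let $\Lambda(p)$ be the $p$-th moment exponent of an uncoupled particle. Assume a Hörmander condition (H1) and an observability condition (H2). Assume also that $\Lambda(1)$ exceeds $\Lambda'(0)$ and the real parts of all eigenvalues of $A+\widehat A$. We prove that
$$\lambda_N=\Lambda(1)+v\,\frac{\log\log\log N+O(1)}{\log N},\qquad v=\Lambda'(1)-\Lambda(1)>0.\tag{1.4}$$
For $n=1$ we have $\Lambda(1)=\lambda_0+\mathsf D/2$ and $v=\mathsf D/2$, so the leading term is the one predicted in [14]. Our contribution is the second term, which to our knowledge has not been predicted before. It shows that, under these assumptions, system (1.2) has no expansion of the form (1.3).

The mechanism can be described informally as follows. Suppose $\Lambda(1)=0$. A fluctuation of $M$ of size one disturbs all the particles. About $(\log N)/v$ time units later, roughly $1/u$ of them have reached size $Nu$, and each of these causes a new fluctuation of size $u$. Thus every dyadic value of $u$ returns the same total amount.

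These fluctuations add up only if they occur at different times, since simultaneous ones largely cancel. The arrival times are spread over a power of $\log N$, so about $\log\log N$ dyadic values contribute. One cycle therefore multiplies the state by a factor of order $\log\log N$. A similar count gives the doubly logarithmic speed of the selection model of Brunet–Derrida–Mueller–Munier [6].

Section 2 contains the assumptions and basic estimates. Sections 3 and 4 prove the upper and lower halves of (1.4). Section 5 applies the result to two optimal feedbacks obtained from [15].

## 2. Preliminaries.

Put $\bar A=A+\widehat A$ and $\bar A_1=A_1+\widehat A_1$. Let $\Phi$ solve
$$d\Phi=A\Phi\,dt+A_1\Phi\,dW,\qquad\Phi(0)=I.$$
Let $\Phi_i$ be its copy driven by $W_i$, and set $\Phi_i(t,s)=\Phi_i(t)\Phi_i(s)^{-1}$. A matrix $F$ induces the vector field $h_F(x)=Fx-\langle Fx,x\rangle x$ on the unit sphere.

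**(H1)** The Lie algebra generated by $h_{A-A_1^2/2}$ and $h_{A_1}$ spans the tangent space of the sphere at every point.

**(H2)** If $A_1e^{At}y+\bar A_1e^{\bar At}z=0$ for all $t\ge0$, then $y=z=0$.

Condition (H1) is void for $n=1$. Condition (H2) holds, for instance, if $A_1$ and $\bar A_1$ are invertible and $A,\bar A$ have no common eigenvalue. We use the following result of Arnold–Oeljeklaus–Pardoux [3].

**Lemma 2.1.** *Under (H1), the limit $\Lambda(p)=\lim_{t\to\infty}t^{-1}\log\mathbb E|\Phi(t)x|^p$ exists and does not depend on $x\ne0$. The function $\Lambda$ is convex and real analytic, and $t^{-1}\log|\Phi(t)x|\to\Lambda'(0)$ almost surely.*

The remaining assumptions concern $\Lambda$.

**(H3)** $\Lambda(1)>\Lambda'(0)$.

**(H3)′** (H3) holds, and every eigenvalue of $\bar A$ has real part less than $\Lambda(1)$.

In Sections 2–4, (H1) and (H3) are always assumed. Replacing $A$ by $A-\Lambda(1)I$ multiplies all solutions by $e^{-\Lambda(1)t}$, and changes neither the assumptions nor $v$. Hence, in the auxiliary results and in all proofs, we take $\Lambda(1)=0$. By convexity,
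$$\Lambda(1/2)<0,\qquad\Lambda'(1)=v>0,\qquad\Lambda(2)>0.$$
The letters $c,C$ denote positive constants depending only on the four matrices, and $N$ is always large.

**Lemma 2.2.** *For $p\in[\frac12,2]$, $t\ge0$ and $x\in\mathbb R^n$,*
$$\mathbb E\|\Phi(t)\|^p\le Ce^{\Lambda(p)t},\qquad\mathbb E|\Phi(t)x|^p\ge ce^{\Lambda(p)t}|x|^p.$$

*Proof.* The matrices $A,A_1$ have no common nontrivial invariant subspace, because the fields in (H1) would be tangent to its unit sphere. Fix $x\neq0$, and consider the space of all $w$ such that $w^T\Phi(s)x=0$ on $[0,1]$ almost surely. By Itô's formula it is invariant under $A^T$ and $A_1^T$. It does not contain $x$, so it is $\{0\}$. Compactness now gives, for every matrix $F$,
$$\int_0^1\mathbb E|F\Phi(s)x|^pds\ge c\|F\|^p|x|^p.$$
Let $f(t)=\mathbb E\|\Phi(t)\|^p$. Taking for $F$ an independent copy of $\Phi(t)$, we obtain
$$cf(t)|x|^p\le\int_0^1\mathbb E|\Phi(t+s)x|^pds\le C\,\mathbb E|\Phi(t)x|^p.$$
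Hence $cf(t)f(s)\le f(t+s)\le f(t)f(s)$. Iteration gives $e^{\Lambda(p)t}\le f(t)\le c^{-1}e^{\Lambda(p)t}$, and both claims follow. ∎

The norms $T^{-1}\int_0^T\mathbb E|\Phi(t)x|dt$ lie between $c|x|$ and $C|x|$. Along a sequence $T\to\infty$ they converge to a norm $\psi$ with $\mathbb E\psi(\Phi(t)x)=\psi(x)$. As in Kesten [12], we let $\mathbb Q_x$ have density $\psi(\Phi(t)x)/\psi(x)$ on $\mathcal F_t$. Set
$$\zeta(t)=\log\frac{\psi(\Phi(t)x)}{\psi(x)}-vt.$$
Under $\mathbb Q_x$, and given $\mathcal F_s$, the increment $\zeta(s+t)-\zeta(s)$ has the law of $\zeta(t)$ under $\mathbb Q_{\Phi(s)x}$. The next proof uses an induction on scales, in the spirit of [10].

**Lemma 2.3.** *There is $\delta\in(0,1]$ such that, for $x\neq0$, $t\ge1$ and $z\in\mathbb R$,*
$$\mathbb Q_x(|\zeta(t)|\ge|z|)\le Ce^{-|z|/(2\sqrt t)},\qquad\mathbb Q_x(|\zeta(t)-z|\le1)\le Ct^{-\delta}.$$

*Proof.* The function $\varphi(s)=\Lambda(1+s)-vs$ is convex and analytic, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(-1)>0$. So $c|s|^r\le\varphi(s)\le C|s|^r$ for $|s|\le\frac12$ and some $r\ge2$. By Lemma 2.2,
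$$ce^{t\varphi(s)}\le\mathbb Q_x\big[e^{s\zeta(t)}\big]\le Ce^{t\varphi(s)},\qquad|s|\le\tfrac12.$$
Taking $s=\pm1/(2\sqrt t)$ gives the first claim.

Let $w=w(t)=t^{1/r}$ and $t\ge t_0$, with $t_0$ large. Then $\mathbb Q_x[e^{|\zeta(t)|/w}]\le C$. For a large fixed $\beta$, each of the variables $e^{\pm\beta\zeta(t)/w}$ has mean at least $2e^\beta$ and bounded second moment. The Paley–Zygmund inequality gives $\mathbb Q_x(\pm\zeta(t)\ge w)\ge c$. Therefore
$$\mathbb Q_x\big[e^{-|\zeta(t)-z|/w}\big]\le\min\{1-c,\;Ce^{-|z|/w}\}\le\rho\,e^{-\varepsilon|z|/w}\tag{2.1}$$
for some constants $\rho,\varepsilon\in(0,1)$.

Suppose that, at some $t\ge t_0$,
$$\mathbb Q_x(|\zeta(t)-z|\le1)\le a\,e^{-\varepsilon|z|/w(t)}\quad\text{for all }x,z.\tag{2.2}$$
This is true at $t_0$ with $a=C$. Put $t'=\varepsilon^{-r}t$, so that $w(t')=w(t)/\varepsilon$. Conditioning at time $t'$ and using (2.1), we obtain (2.2) at time $t'+t$ with $\rho a$ in place of $a$.

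Thus $\sup_{x,z}\mathbb Q_x(|\zeta(t)-z|\le1)\le C\rho^j$ at $t=(1+\varepsilon^{-r})^jt_0$. By the Markov property this supremum is nonincreasing in $t$, which proves the second claim. ∎

We now turn to the particle system. For $\mathbf x=(x_1,\dots,x_N)$ define
$$m(\mathbf x)=\frac1N\sum_ix_i,\qquad V(\mathbf x)=\frac1N\Big(\sum_i|x_i|^2\Big)^{1/2},\qquad S(\mathbf x)=\big(|m(\mathbf x)|^2+V(\mathbf x)^2\big)^{1/2}.$$
We abbreviate $S(t)=S(\mathbf X(t))$, and likewise for other functions of the state. Put $U_i=A_1X_i+\widehat A_1M$. Below, $j,k,l$ denote integers.

**Lemma 2.4.** *(i) For $\mathbf x\ne0$, the processes $\log S$ and $\log V$ are Itô processes whose drifts and quadratic variation rates are bounded by $C$.*

*(ii) There are $\mathcal F_{j+1}$-measurable $e_i(j)$ and $\chi(j)$ such that*
$$X_i(k)=\Phi_i(k)x_i+\sum_{j<k}\Phi_i(k,j+1)e_i(j),\qquad M(k)=e^{\bar Ak}m(\mathbf x)+\sum_{j<k}e^{\bar A(k-j-1)}\chi(j),$$
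$$\mathbb E\big[|e_i(j)|^4\,\big|\,\mathcal F_j\big]\le CS(j)^4,\qquad\mathbb E\big[|\chi(j)|^2\,\big|\,\mathcal F_j\big]\le CV(j)^2.$$

*(iii) For every stopping time $\sigma$ with values in $\{0,1,\dots,\infty\}$,*
$$\mathbb E\big[|X_i(k)-\Phi_i(k)x_i|;\,k\le\sigma\big]\le C\sum_{j<k}\mathbb E[S(j);\,j<\sigma].$$

*Proof.* We have $dM=\bar AM\,dt+d\Xi$, where $d\Xi=N^{-1}\sum_iU_idW_i$. Since $N|M|^2\le\sum_i|X_i|^2$, we have $\sum_i|U_i|^2\le CN^2V^2$. So each of the processes $\mathbf X/N$ and $(M,\mathbf X/N)$ has drift and diffusion bounded by $C$ times its Euclidean norm, the diffusion being measured in the Hilbert–Schmidt norm. Itô's formula gives (i). In particular, for fixed $q>0$,
$$\mathbb ES(t)^q\le e^{C_qt}S(0)^q,\qquad\mathbb EV(t)^q\le e^{C_qt}V(0)^q.\tag{2.3}$$

The process $e(t)=X_i(t)-\Phi_i(t,j)X_i(j)$ vanishes at $t=j$ and solves
$$de=(Ae+\widehat AM)dt+(A_1e+\widehat A_1M)dW_i.$$
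Put $e_i(j)=e(j+1)$ and $\chi(j)=\int_j^{j+1}e^{\bar A(j+1-s)}d\Xi(s)$. Standard moment estimates and (2.3) give (ii).

Finally, $\Phi_i(k,j+1)$ is independent of $\mathcal F_{j+1}$, and $\mathbb E\|\Phi_i(k,j+1)\|\le C$ because $\Lambda(1)=0$. This gives (iii). ∎

The next lemma shows that the size of $S$ is transmitted to a positive fraction of the population.

**Lemma 2.5.** *Let (H2) hold. There is $c_*>0$, independent of $N$, with the following property. Let $\eta(\mathbf x)$ be the largest $r\ge0$ such that $|x_{2p}-x_{2p-1}|\ge r$ for at least $c_*N$ integers $p\le N/2$. Then, for all $\mathbf x$,*
$$\mathbb P\big(\eta(\mathbf X(1))\ge c_*S(\mathbf x)\big)\ge c_*.$$

*Proof.* Put $m=m(\mathbf x)$ and $\Gamma(t)=\bar A_1e^{\bar At}-A_1e^{At}$. Since $U_i=A_1(X_i-M)+\bar A_1M$, variation of constants gives
$$\mathbb EU_i(t)=A_1e^{At}(x_i-m)+\bar A_1e^{\bar At}m,$$
$$U_i(t)-\mathbb EU_i(t)=\int_0^tA_1e^{A(t-s)}U_i\,dW_i+\int_0^t\Gamma(t-s)\,d\Xi.$$
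By (H2), analyticity and compactness,
$$\int_0^{1/2}|\mathbb EU_i|^2dt\ge c(|x_i|^2+|m|^2),\qquad\int_0^{1/2}|\Gamma(t)z|^2dt\ge c|z|^2.$$
The Itô isometry then yields
$$C\int_0^1\mathbb E|U_i|^2dt\ge\int_0^1\mathbb E\Big|\int_0^t\Gamma(t-s)d\Xi\Big|^2dt\ge\frac c{N^2}\sum_l\int_0^{1/2}\mathbb E|U_l|^2ds\ge cV(\mathbf x)^2.$$
Hence $\int_0^1\mathbb E|U_i|^2dt\ge c(|x_i|+S(\mathbf x))^2$.

For $i\ne j$ we have $d(X_i-X_j)=A(X_i-X_j)dt+U_idW_i-U_jdW_j$. Therefore
$$\mathbb E|X_i(1)-X_j(1)|^2\ge c(|x_i|+|x_j|+S(\mathbf x))^2.$$
By Lemma 2.4(ii), the fourth moment is at most $C(|x_i|+|x_j|+S(\mathbf x))^4$. The Paley–Zygmund inequality gives $|X_i(1)-X_j(1)|\ge cS(\mathbf x)$ with probability at least $c$. So the fraction of pairs $(2p-1,2p)$ satisfying this inequality has mean at least $c$. It is therefore at least $c/2$ with probability at least $c/2$. ∎

## 3. The Upper Estimate.

From now on, $L=\log N$. We use fractional moments, as Aizenman–Molchanov [2] did for localization, but with an exponent tending to $1$. For a constant $K>0$, set
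$$\alpha=1+\frac{\log\log L+K}L,\qquad\theta=1-\frac1{\log L},\qquad\lambda=\frac{\Lambda(\alpha)}\alpha=v\,\frac{\log\log L+K+o(1)}L,$$
$$\phi_i(l)=e^{-\lambda l}\|\Phi_i(l)\|,\qquad h_l=\mathbb E\Big[\Big(N^{-2}\sum_i\phi_i(l)^2\Big)^{\theta/2}\Big].$$

**Lemma 3.1.** *As $N\to\infty$, $\sum_{l\ge0}h_l\le Ce^{-K}+o(1)$, with $C$ independent of $K$.*

*Proof.* Write $\phi=\phi_1$, and let $\tau$ be the first $l$ with $\phi(l)\in[r,2r)$. By Lemma 2.2, for every $k$,
$$C\ge\mathbb E\phi(k)^\alpha\ge cr^\alpha\,\mathbb P(\tau\le k).$$
A visit to $[r,2r)$ at time $\tau+j$ requires $\|\Phi_1(\tau+j,\tau)\|\ge\frac12$. This has conditional probability at most $Ce^{\Lambda(1/2)j}$. Hence
$$\sum_l\mathbb P(r\le\phi(l)<2r)\le Cr^{-\alpha}.$$

Split the sum defining $h_l$ according to whether $\phi_i(l)\ge r_0=N/L^4$. By subadditivity of $x^{\theta/2}$, the large terms contribute in total at most
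$$N^{1-\theta}\sum_l\mathbb E[\phi(l)^\theta;\phi(l)\ge r_0]\le CN^{1-\theta}\sum_{j\ge0}(2^jr_0)^{\theta-\alpha}\le\frac{CN^{1-\alpha}L^{4(\alpha-\theta)}}{\alpha-\theta}\le Ce^{-K}.$$
Here we used $N^{1-\alpha}=e^{-K}/\log L$ and $1\le(\alpha-\theta)\log L\le2$.

By Jensen's inequality, the small terms contribute at most $(N^{-1}r_0\mathbb E\phi(l))^{\theta/2}\le CL^{-2}$ for each $l$. Their sum over $l\le4L/v$ is $o(1)$.

For $l>4L/v$, we use $\Lambda(\theta)\le-(1-\theta)v/2$ to obtain
$$h_l\le N^{1-\theta}\mathbb E\phi(l)^\theta\le Ce^{(1-\theta)(L-vl/2)}.$$
The sum of these terms is at most $C(\log L)e^{-L/\log L}=o(1)$. ∎

**Theorem 3.2.** *Let (H1) and (H3)′ hold. There is $K$ such that, for all large $N$ and every $\mathbf x\neq0$, almost surely,*
$$\limsup_{t\to\infty}\frac1t\log|\mathbf X(t)|\le\Lambda(1)+v\,\frac{\log\log\log N+K}{\log N}.$$

*Proof.* Put $V_k=e^{-\theta\lambda k}\mathbb EV(k)^\theta$ and $S_k=e^{-\theta\lambda k}\mathbb ES(k)^\theta$. The function
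$$(a_i)\mapsto\mathbb E\Big[\Big(N^{-2}\sum_ia_i\phi_i(l)^2\Big)^{\theta/2}\Big]$$
is concave and symmetric on $[0,\infty)^N$. So it is at most $h_l\,(N^{-1}\sum_ia_i)^{\theta/2}$. We apply this with $a_i=|e_i(j)|^2$, conditionally on $\mathcal F_{j+1}$. Lemma 2.4(ii), together with the inequalities of Minkowski and Jensen, gives
$$V_k\le C_{\mathbf x}h_k+C\sum_{j<k}h_{k-j-1}S_j.$$
By (H3)′, $\|e^{\bar At}\|\le Ce^{-ct}$. The formula for $M(k)$ therefore gives
$$S_k\le C_{\mathbf x}e^{-ck}+C\sum_{j\le k}e^{-c(k-j)}V_j.$$
Summing both inequalities, we obtain, for every $k_0$,
$$\sum_{k\le k_0}S_k\le C_{\mathbf x}+C\Big(\sum_lh_l\Big)\sum_{k\le k_0}S_k.$$
By Lemma 3.1 we can choose $K$ so that $C\sum_lh_l\le\frac12$ for large $N$. Then $\sum_kS_k<\infty$, and $e^{-\lambda k}S(k)\to0$ almost surely. Lemma 2.4(i) and the Borel–Cantelli lemma extend the growth bound to real times. Since $S$ is a norm, the theorem follows after increasing $K$ by one. ∎

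## 4. The Lower Estimate.

In this section (H2) is also assumed. The difficulty is that $M$ might cancel the growth of individual particles. We therefore follow sets of particles so sparse that the total effect of $M$ on them is negligible.

With $\delta$ from Lemma 2.3, fix an integer $K_0\ge2+5\Lambda(2)/v$ and set
$$\gamma=\frac\delta4,\quad b=\lceil L^\gamma\rceil,\quad\ell=L^{2/3},\quad B=e^{b^{1/2}},\quad R=e^{b^{3/4}},\quad D=e^{K_0\ell}.$$
In the list $L,B,R,e^b,e^\ell,N$, each term eventually exceeds every fixed power of the preceding one.

A statement holds *with overwhelming probability* (w.o.p., for short) if, for every $q$, it fails with probability at most $C_qL^{-q}$, uniformly in the data allowed in the statement. This property is preserved under intersections of polynomially many (in $L$) events. All selections below are made from finite lists in a fixed order, so they are measurable.

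Let $\sigma=\min\{k:S(k)>B^2\}$. For a deterministic index set $I$ with $|I|\le N/R$, Lemma 2.4(iii) and Markov's inequality show that, w.o.p.,
$$\frac1N\sum_{i\in I}|X_i(k)-\Phi_i(k)x_i|\le R^{-1/2}\qquad\text{for all }k\le\sigma\wedge L^2.\tag{4.1}$$

We first count the arrivals of uncoupled particles at the level $Nu$.

**Lemma 4.1.** *Let $0\le a\le K_0\ell$, and let $z_i$, $i\in I$, satisfy*
$$e^a\le|z_i|\le e^{a+\ell},\qquad\frac N{2K_0}\le\sum_{i\in I}|z_i|\le N.$$
*Put $t_1=\lfloor(L-a-3\ell)/v\rfloor$ and $t_2=\lceil(L-a+\ell)/v\rceil$. Divide the integers of $(t_1,t_2]$ into consecutive blocks of length $b$, the last possibly shorter. Then, for each $u\in[L^{-2\gamma},L^{-\gamma}]$, w.o.p. at least $c/u$ blocks contain a time $k$ with $\max_{i\in I}|\Phi_i(k)z_i|\ge cNu$.*

*Proof.* Put $h=Nu$, $Z_i(t)=\psi(\Phi_i(t)z_i)$ and $\tau_i=\inf\{t:Z_i(t)=h\}$. Choose a constant $K_1$ such that, given $\mathcal F_{\tau_i}$ and $\tau_i<\infty$, the process $Z_i$ stays in $[h/K_1,K_1h]$ on $[\tau_i,\tau_i+1]$ with probability at least $\frac12$. Define
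$$E_{ik}=\{k-1<\tau_i\le k,\ \ h/K_1\le Z_i(k)\le K_1h\}.$$
These events are disjoint in $k$, and the families for different $i$ are independent. Let $r_i=\log(h/\psi(z_i))$, so that $L-a-\frac32\ell\le r_i\le L-a$. Optional stopping and the definition of $\mathbb Q_{z_i}$ give
$$\sum_{k\le t_2}\mathbb P(E_{ik})\ge\frac{\psi(z_i)}{2h}\,\mathbb Q_{z_i}\big(\zeta(t_2)\ge r_i-vt_2\big),$$
$$\mathbb P(E_{ik})\le\frac{K_1\psi(z_i)}h\,\mathbb Q_{z_i}\big(|\zeta(k)+vk-r_i|\le\log K_1\big).$$
Now $r_i-vt_2\le-\ell$, while $r_i-vk-\log K_1\ge\ell$ for $k\le t_1$. Since $\ell/\sqrt L=L^{1/6}$, Lemma 2.3 yields
$$\sum_{t_1<k\le t_2}\mathbb P(E_{ik})\ge\frac{c|z_i|}h,\qquad\mathbb P(E_{ik})\le\frac{CL^{-\delta}|z_i|}h\quad(k>t_1).$$

Call a block occupied if some $E_{ik}$ occurs with $k$ in that block. Let $p_j$ be the sum of $\mathbb P(E_{ik})$ over $i\in I$ and over $k$ in block $j$. Then
$$p_j\le CL^{3\gamma-\delta}\le1,\qquad\sum_jp_j\ge c/u.$$
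Block $j$ is occupied with probability at least $1-e^{-p_j}\ge p_j/2$.

When balls are placed in bins independently, with arbitrary distributions, the occupancy indicators are negatively associated and obey the Chernoff bound [9]. In particular, a sum of such indicators with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. We apply this to the blocks, using one extra bin for the remaining particles. Since $\mu\ge c/u\ge cL^\gamma$, the lemma follows. ∎

Next we convert a spread of the population into mass carried by a sparse set. Exchangeability allows us to do this without following $M$.

**Lemma 4.2.** *Let $S(\mathbf x)\le N$ and $\eta(\mathbf x)\ge1/N$, and let $F$ be an index set with $|F|\le N/R$. Then w.o.p. there is an index set $I$, disjoint from $F$, such that*
$$|I|\le\frac N{R^2},\qquad\frac1N\sum_{i\in I}\big(|X_i(b)|\wedge e^\ell\big)\ge c\,(\eta(\mathbf x)\wedge L).$$

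*Proof.* Put $d_p=x_{2p}-x_{2p-1}$. At least $c_*N/2$ pairs avoid $F$ and satisfy $\eta(\mathbf x)\le|d_p|\le2N^2$. This range is covered by $13$ intervals of ratio $N^{1/4}$. So there are $\rho\ge\eta(\mathbf x)$ and a set $\mathcal P$ of at least $cN$ such pairs with $\rho\le|d_p|\le N^{1/4}\rho$. Define
$$\nu(\mathbf z)=\max\Big\{\frac1N\sum_{i\in I}\Big(\frac{|z_i|}\rho\wedge e^{\ell/2}\Big):\ I\cap F=\emptyset,\ |I|\le N/R^2\Big\}.$$
Since $\rho\ge\eta(\mathbf x)$ and $Le^{\ell/2}\le e^\ell$, it suffices to prove that $\nu(\Psi(b)\mathbf x)\ge c$ w.o.p.

Obtain $\mathbf x'$ from $\mathbf x$ by exchanging the two entries of each pair in $\mathcal P$ with probability $\frac12$, independently of each other and of the Brownian motions. Let $\mathbf x''$ be an independent copy of $\mathbf x'$, and put $\mathbf y=\mathbf x'-\mathbf x''$.

Relabeling the Brownian motions shows that $\nu(\Psi(b)\mathbf x')$ and $\nu(\Psi(b)\mathbf x'')$ have the law of $\nu(\Psi(b)\mathbf x)$. Given $\Psi(b)$, they are independent and identically distributed. By Jensen's inequality and the subadditivity of $\nu$,
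$$\mathbb P\big(\nu(\Psi(b)\mathbf x)<r\big)^2\le\mathbb P\big(\nu(\Psi(b)\mathbf y)<2r\big).\tag{4.2}$$

W.o.p., $\mathbf y$ has at least $cN$ nonzero entries. We condition on such a $\mathbf y$. Its nonzero entries have norm at least $\rho$, while $m(\mathbf y)=0$ and $S(\mathbf y)\le N^{-1/4}\rho$. By Lemma 2.4(iii) and (2.3), w.o.p.,
$$\frac1N\sum_i\big|(\Psi(b)\mathbf y)_i-\Phi_i(b)y_i\big|\le N^{-1/8}\rho.\tag{4.3}$$
For $y_i\ne0$ let $G_i=|\Phi_i(b)y_i|/|y_i|$. These variables are independent. By Lemma 2.2,
$$c\le\mathbb EG_i\le C,\qquad\mathbb EG_i^{1/2}\le Ce^{-cb},\qquad\mathbb EG_i^2\le Ce^{Cb}.$$
Let $I=\{i:G_i\ge R^3\}$. Then $\mathbb E|I|\le CN/R^3$, so $|I|\le N/R^2$ w.o.p. Moreover,
$$\mathbb E\big[G_i\wedge e^{\ell/2};\,G_i\ge R^3\big]\ge\mathbb EG_i-R^{3/2}\,\mathbb EG_i^{1/2}-e^{-\ell/2}\,\mathbb EG_i^2\ge c.$$
The variance of $N^{-1}\sum_{i\in I}(G_i\wedge e^{\ell/2})$ is at most $e^\ell/N$, so this sum is at least $c$ w.o.p. By (4.3), $\nu(\Psi(b)\mathbf y)\ge c$ w.o.p., and (4.2) finishes the proof. ∎

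We now combine the two lemmas into one cycle. Define
$$\mathfrak m(\mathbf x)=\max_{|I|\le N/R}\frac1N\sum_{i\in I}\big(|x_i|\wedge D\big),\qquad t_*=\frac{L+2\ell}v.$$

**Proposition 4.3.** *There is $c_0>0$, independent of $N$, with the following property. If $\mathfrak m(\mathbf x)\ge1$, there is an integer $t=t(\mathbf x)\le t_*$ such that, w.o.p., either $\sigma\le t$ or $\mathfrak m(\mathbf X(t))\ge c_0\log L$.*

*Proof.* *Step 1: large values of $S$.* Take a maximizing set $I$, and shorten each $x_i$, $i\in I$, to a parallel vector $z_i$ of length $|x_i|\wedge D$. The vectors with $|z_i|<1$ have total length at most $N/R$. The others fall into $K_0$ classes $e^a\le|z_i|\le e^{a+\ell}$. Keeping one class and deleting further indices if necessary, we meet the hypotheses of Lemma 4.1.

Put $t=t_2+b+1\le t_*$. The assertions that follow hold w.o.p. on $\{\sigma>t\}$. By Lemma 4.1 and (4.1), for every power of two $u\in[L^{-2\gamma},L^{-\gamma}]$, at least $c/u$ blocks contain a time $k$ with $S(k)\ge c_1u$. Here $c_1\in(0,1)$ is a constant.

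*Step 2: large values of $\eta$.* Fix such a $u$. In each block, make a trial at the first time $k$ with $S(k)\ge c_1u$, if there is one. Call the trial successful if $\eta(k+1)\ge c_*c_1u$. By Lemma 2.5, each trial succeeds with conditional probability at least $c_*$. Its outcome is known by the time of the next trial. By Azuma's inequality, w.o.p. there are at least $c/u$ successes.

Let $\eta_j$ be the maximum of $\eta(k+1)\wedge1$ over $k$ in block $j$. There are at least $c\log L$ admissible values of $u$, so
$$\sum_j\eta_j\ge\frac12\sum_uc_*c_1u\;\#\{j:\eta_j\ge c_*c_1u\}\ge c\log L.$$
Keep either the even or the odd blocks, and discard those with $\eta_j<1/L$. We obtain a set $\mathcal K\subset(t_1,t_2+1]$ of integers, at mutual distances at least $b$, such that
$$\eta(k)\ge\frac1L\quad(k\in\mathcal K),\qquad\sum_{k\in\mathcal K}\big(\eta(k)\wedge1\big)\ge c\log L.\tag{4.4}$$

*Step 3: new sparse sets.* The set $\mathcal K$ depends on the future. We therefore construct an $\mathcal F_{k+b}$-measurable set $I_k$ for every $k\in(t_1,t_2+1]$, in increasing order.

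If $k<\sigma$ and $\eta(k)\ge1/L$, apply Lemma 4.2 at time $k$ with the $\mathcal F_k$-measurable set $F=\bigcup_{j\le k-b}I_j$, and let $I_k$ be the resulting set. In all other cases, including failure of the event in that lemma, put $I_k=\emptyset$. The union of all the $I_k$ has at most $LN/R^2\le N/R$ elements, so $F$ is always admissible.

Condition on $\mathcal F_{k+b}$. For $i\in I_k$ with $X_i(k+b)\neq0$, put
$$\xi_i=|X_i(k+b)|\wedge e^\ell,\qquad G_i=\frac{|\Phi_i(t,k+b)X_i(k+b)|}{|X_i(k+b)|}.$$
The $G_i$ are conditionally independent, and $0\le t-k-b\le5\ell/v$. By Lemma 2.2 and the choice of $K_0$,
$$\mathbb E\big[(\xi_iG_i)\wedge D\,\big|\,\mathcal F_{k+b}\big]\ge c\xi_i-CD^{-1}\xi_i^2e^{5\Lambda(2)\ell/v}\ge c\xi_i/2.$$
The conditional variance of $N^{-1}\sum_{i\in I_k}((\xi_iG_i)\wedge D)$ is at most $D^2/N$. We apply Chebyshev's inequality, then (4.1) started at time $k+b$, and a union bound over $k$. This shows that, w.o.p. on $\{\sigma>t\}$,
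$$\frac1N\sum_{i\in I_k}\big(|X_i(t)|\wedge D\big)\ge c\,(\eta(k)\wedge1)\qquad\text{whenever }\eta(k)\ge1/L.$$
The sets $I_k$, $k\in\mathcal K$, are disjoint. Summing over them and using (4.4) proves the proposition. ∎

**Theorem 4.4.** *Let (H1), (H2) and (H3) hold. There is $K$ such that, for all large $N$ and every $\mathbf x\ne0$, almost surely,*
$$\liminf_{t\to\infty}\frac1t\log|\mathbf X(t)|\ge\Lambda(1)+v\,\frac{\log\log\log N-K}{\log N}.$$

*Proof.* Put $g=c_0\log L$ and $\lambda=t_*^{-1}\log(g/2)$. Then $\lambda\ge v(\log\log L-K)/L$ for some $K$. Define
$$\tau=\min\{k\ge1:S(k)\ge e^{1+\lambda k}S(0)\}.$$
We claim that $\tau\le L^3$ w.o.p. By linearity we may assume $S(0)=B$.

By Lemma 2.4(i), w.o.p. $L^2\le S(k)\le N$ for all $k\le b^{1/4}$. By Lemma 2.5, w.o.p. $\eta(k)\ge L$ at one of these times. Apply Lemma 4.2 at the first such time, with $F=\emptyset$. We obtain a stopping time $T_0\le2b$ with $\mathfrak m(\mathbf X(T_0))\ge1$ w.o.p.

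On $\{\tau>L^3\}$, for $j\le\lceil L\rceil$ and $k\le2b+(j+1)t_*$, we have
$$g^{-j}S(k)\le e^{1+2b\lambda}B\,g\,2^{-j-1}\le2^{-j}B^2.\tag{4.5}$$
Suppose $T_j\le2b+jt_*$ is a stopping time with $\mathfrak m(g^{-j}\mathbf X(T_j))\ge1$. Apply Proposition 4.3 to the initial state $g^{-j}\mathbf X(T_j)$, and put $T_{j+1}=T_j+t$. On $\{\tau>L^3\}$, the first alternative is excluded by (4.5). Since $\mathfrak m(\mathbf z/g)\ge\mathfrak m(\mathbf z)/g$, w.o.p. on that event $\mathfrak m(g^{-j-1}\mathbf X(T_{j+1}))\ge1$.

Continue up to $j=\lceil L\rceil$. By the Cauchy–Schwarz inequality, $\mathfrak m(\mathbf z)\le\sqrt N\,S(\mathbf z)$. So (4.5) would give
$$N^{-1/2}\le2^{-L}B^2=N^{-\log2}B^2.$$
This is false for large $N$, because $\log2>\frac12$. The claim follows.

Now put $\tau'=\tau\wedge\lceil L^3\rceil$ and $\Delta=\log(S(\tau')/S(0))-\lambda\tau'$. Then $\Delta\ge1$ w.o.p., and $\mathbb E\Delta^2\le CL^6$ by Lemma 2.4(i). Hence $\mathbb E\Delta\ge\frac12$ for large $N$, uniformly in $\mathbf x\neq0$.

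Fix such an $N$ and restart repeatedly, obtaining stopping times $\tau'_1<\tau'_2<\cdots$. The strong law for martingales gives $\log S(\tau'_j)-\lambda\tau'_j\to\infty$ almost surely. The gaps between these times are bounded. Lemma 2.4(i) and the Borel–Cantelli lemma therefore give $\liminf_{t\to\infty} t^{-1}\log S(t)\ge\lambda$. ∎

Theorems 3.2 and 4.4 together answer Problem (GR).

**Corollary 4.5.** *Let (H1), (H2) and (H3)′ hold. Then*
$$\lambda_N=\Lambda(1)+\big[\Lambda'(1)-\Lambda(1)\big]\frac{\log\log\log N+O(1)}{\log N}.$$
*In particular, if $\Lambda(1)=0$ and $N$ is large, then the solution of (1.2) from any $\mathbf x\ne0$ diverges exponentially, almost surely.*

## 5. Optimal Feedbacks in a Finite Population.

Let $n=1$ and write the coefficients as $a,\hat a,a_1,\hat a_1$. Then $\Lambda(p)=ap+\frac12a_1^2p(p-1)$, and Corollary 4.5 becomes explicit.

**Corollary 5.1.** *If $\hat a<0$, $a_1\ne0$ and $a_1+\hat a_1\ne0$, then*
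$$\lambda_N=a+\frac{a_1^2}2\cdot\frac{\log\log\log N+O(1)}{\log N}.$$

As a first illustration, take the state equation $dX=u\,dt+X\,dW$ from [15, Section 5]. For $\kappa>0$, consider the cost
$$\mathbb E\int_0^T\big(u^2+\kappa^2(\mathbb E[X])^2\big)dt+\kappa\,(\mathbb E[X(T)])^2.$$
The two Riccati equations of [15, Theorem 4.1] have the solutions $P\equiv0$ and $\Pi\equiv\kappa$. So the optimal feedback is $u=-\kappa\mathbb E[X]$ for every $T$. The closed-loop state is
$$X(t)=x\Phi(t)\Big(1-\kappa\int_0^t\Phi(s)^{-1}e^{-\kappa s}ds\Big),\qquad\Phi(t)=e^{W(t)-t/2}.$$
It tends to zero almost surely, at exponential rate at least $\min\{\kappa,\frac12\}$. Uncontrolled particles also tend to zero almost surely. However, if every member of a population applies $u_i=-\kappa M$, then
$$\lambda_N=\frac{\log\log\log N+O(1)}{2\log N},$$
which is positive for all large $N$. Here the limit of $\lambda_N$ is zero, so the instability is decided by the triple logarithm.

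The law also occurs for the variance penalty of [15], which attracts the particles toward their mean. Let $n=2$ and
$$dX=u\,dt+A_1X\,dW,\qquad A_1=\begin{pmatrix}1&-1\\1&1\end{pmatrix},$$
with the cost
$$\mathbb E\int_0^T\Big(|u|^2+\tfrac54\,{\rm var}[X]\Big)dt+\sqrt5\;\mathbb E|X(T)|^2+\Big(\tfrac52-\sqrt5\Big){\rm var}[X(T)].$$
The Riccati equations reduce to
$$p'+2p+\tfrac54-p^2=0,\qquad\pi'+2p-\pi^2=0,$$
with solutions $p\equiv\frac52$ and $\pi\equiv\sqrt5$. The closed-loop system is (1.1) with $A=-\frac52I$, $\bar A=-\sqrt5\,I$ and $\widehat A_1=0$.

Here $|\Phi(t)x|=e^{W(t)-5t/2}|x|$, so $\Lambda(s)=-\frac52s+\frac12s^2$. The field $h_{A_1}$ never vanishes, which gives (H1). The sufficient condition for (H2) is met. Also (H3)′ holds, because $-2>-\sqrt5>-\frac52$. Therefore
$$\lambda_N=-2+\frac{\log\log\log N+O(1)}{2\log N}.$$

We end with what remains open. We have not identified the $O(1)$ term, nor estimated how large $N$ must be. Since $\log\log\log N<1$ for $N\le10^6$, the law would be hard to distinguish from (1.3) by simulation. Our proofs concern the diffusion (1.2) and do not cover the discrete-time models of [14]. Finally, when the largest real part of an eigenvalue of $\bar A$ equals $\Lambda(1)$, Theorem 4.4 still applies, but we have no matching upper estimate.
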